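\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{{\sf T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wt}{\widetilde{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Federated Learning under Balanced Importance Sampling:\\ Near-Optimal Error for Every Noise Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling in federated learning favors agents and data points with large gradients, and is known to leave a mean-square error of order $\mu$ at step-size $\mu$. We determine how far this error can be reduced by changing only the sampling. For any inclusion probabilities, we correlate the draws of agents and data across iterations so that the error is $O(\mu^2)$. In this regime gradient norms no longer give the right probabilities. We obtain new ones from a convex program that accounts for the directions of the gradients. When agents run at least two local epochs, the value of this program and the mean gradient norm determine the best worst-case error, up to logarithmic factors, for every prescribed directional profile of the gradient noise. The lower bound allows both the selections and the probabilities to be adaptive. On an explicit problem with $K$ agents, the new rule improves by a factor of order $K^{2/3}$ on norm-based sampling and on every reshuffling scheme, whatever order they use.
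\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsider} $K$ agents, where agent $k$ stores $N_k$ data points with losses $Q_{k,n}:\R^M\to\R$. With the help of a server, they seek the minimizer $w^o$ of
\begin{equation}
P(w)=\frac1K\sum_{k=1}^K P_k(w),\qquad P_k(w)=\frac1{N_k}\sum_{n=1}^{N_k}Q_{k,n}(w).
\end{equation}
In federated averaging \cite{fedavg}, the server selects $L$ agents per iteration, lets them take local mini-batch steps, and averages the results. Rizk, Vlaski and Sayed \cite{rvs} introduced a variant, ISFedAvg, in which both agents and data are drawn non-uniformly. Their main theorem bounds the error $\wt_i=w^o-w_i$ for small step-sizes by
\begin{equation}\label{eq:old}
\E\|\wt_i\|^2\le O(\lambda^i)+O(\mu)(\sigma_s^2+\xi^2)+O(\mu^2),\qquad\lambda<1.
\end{equation}
Here $\sigma_s^2$ measures gradient noise and $\xi$ bounds the distance of the local minimizers from $w^o$. Minimizing $\sigma_s^2$ leads to probabilities determined by gradient norms.

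We keep the ISFedAvg recursion and optimize over the whole sampling process. Theorem~\ref{th:main} removes the $O(\mu)$ term of \eqref{eq:old} for arbitrary inclusion probabilities, and needs no bound $\xi$. Theorem~\ref{th:is} chooses the probabilities through a convex program. Theorem~\ref{th:low} shows that the resulting error is nearly optimal for each noise profile separately. Theorem~\ref{th:ad} attains the same error without knowledge of $w^o$.

\subsection{Related Work}
Importance sampling has been studied for stochastic gradient descent \cite{needell,zhao} and for agent selection \cite{rvs,chen}, and \cite{fraboni} stratifies the agents within an iteration. These methods make a fresh unbiased draw at each iteration and reduce the coefficient of $\mu$. A first-order analysis of federated averaging under independent noise is given in \cite{mangold}.

Errors of order $\mu^2$ are known under uniform weights; see Table~\ref{tab}. Random reshuffling attains this order with a constant that grows with the number of data points \cite{ying,mish}; see \cite{liu26} for a recent analysis. GraB \cite{grab} improves the constant by ordering the data through vector balancing. It has been extended to agent ordering \cite{li} and adapted to gradients of low rank \cite{carrell}. Cha, Lee and Yun \cite{cha} prove a lower bound for arbitrary permutations, using an instance of fixed dimension. These are the works closest to ours. They visit all terms equally often, and Section~\ref{sec:ex} shows that this can cost a polynomial factor, however the order is chosen. Control variates \cite{scaffold} can remove sampling error altogether, but they change the recursion and lie outside the question studied here.

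\begin{table}[ht]
\centering
\caption{Sampling schemes and the order of their error floor, in the error measure used by each reference.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
\textbf{References}&\textbf{Probabilities}&\textbf{Draws across iterations}&\textbf{Local epochs}&\textbf{Order}\\\hline
\cite{needell,zhao}&norms or smoothness&fresh&no&$\mu$\\\hline
\cite{rvs,chen}&norms&fresh&yes&$\mu$\\\hline
\cite{ying,mish}&uniform&reshuffled&no&$\mu^2$\\\hline
\cite{grab,carrell}&uniform&balanced data&no&$\mu^2$\\\hline
\cite{li}&uniform&balanced agents&yes&$\mu^2$\\\hline
this work&norms and directions&balanced agents and data&yes&$\mu^2$\\\hline
\end{tabular}
\end{table}

Several of our tools are borrowed. The online signing rule is due to Aden-Ali \cite{adenali}, following \cite{krr,lss}. Rounding one binary digit at a time goes back to \cite{lsv} and is combined with online balancing in \cite{halpern}. The trade-off between balanced and unbalanced directions follows the idea of \cite{harshaw}. Our convex program is a relative of Lewis weights \cite{cohen} and of factorization norms in discrepancy theory \cite{mnt}. The block recursion adapts the epoch analysis of \cite{mish}. One-sided curvature has been used to turn fluctuations into bias in \cite{glasgow,cha}.

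\subsection{Inclusion Probabilities and Joint Sampling}
Let $\cL_i$ be the set of $L$ distinct agents selected at iteration $i$. A selected agent runs $E_k$ epochs, and in epoch $e$ it uses a set $\cB_{k,i,e}$ of $B_k$ distinct data points. As in \cite{rvs}, the normalized inclusion probabilities, assumed positive, are defined by
\begin{equation}\label{eq:incl}
\mathbb P(k\in\cL_i)=Lp_k,\qquad \mathbb P(n\in\cB_{k,i,e}\mid k\in\cL_i)=B_kp_n^{(k)}.
\end{equation}
They leave the joint law of the draws open, and the joint law matters. Take two agents with risks $w^2/2\pm w$ and one gradient step per iteration. Selecting by independent fair coins gives the limiting mean-square error $\mu/(2-\mu)$. Tossing one coin and then alternating has the same inclusion probabilities, but gives $\mu^2/(2-\mu)^2$.

We write $b=\min_kE_kB_k$, and set $\chi=0$ if all $E_k=1$ and $\chi=1$ otherwise. For an array $x_{k,n}$, let $\avg x=\frac1K\sum_k\frac1{N_k}\sum_nx_{k,n}$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

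\section{Algorithm Derivation}
Define the weights $a_{k,n}=1/(Kp_kN_kp_n^{(k)})$. The ISFedAvg recursion is
\begin{equation}\label{eq:rec}
w_{k,0}=w_{i-1},\qquad
w_{k,e}=w_{k,e-1}-\frac{\mu}{E_kB_k}\sum_{n\in\cB_{k,i,e}}a_{k,n}\nabla Q_{k,n}(w_{k,e-1}),\qquad
w_i=\frac1L\sum_{k\in\cL_i}w_{k,E_k}.
\end{equation}
We want the sampling errors in \eqref{eq:rec} to cancel over time.

Consider a finite sequence of \emph{slots}. In slot $s$, a set $\mathcal S_s$ must be drawn with inclusion probabilities $\pi_{s,n}\in(0,1]$, whose sum over $n$ is an integer. Item $n$ carries a feature vector $f_{s,n}$ of norm at most one. Choose $J$ with $4^J\ge n_1n_0^2/\min\pi_{s,n}$, where $n_1$ is the number of slots and $n_0$ is the largest number of items in a slot. We keep $J$ independent copies of the signing rule of Appendix~\ref{app:sign}, whose states carry over between slots. The following procedure, which we call \emph{balanced rounding}, is applied to each slot in turn.
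\begin{enumerate}
\item Draw $U$ uniformly from $[0,1)$. With $\Pi_n=\sum_{n'\le n}\pi_{s,n'}$, set
$x_n=2^{-J}\big(\lfloor2^J\Pi_n+U\rfloor-\lfloor2^J\Pi_{n-1}+U\rfloor\big)$.
\item For $j=J,\dots,1$, pair up the items for which $2^jx_n$ is odd. For each pair $(n,n')$, give the vector $\big((f_{s,n}-f_{s,n'})/\sqrt8,\ \mathbf e/\sqrt2\big)$ to copy $j$, where $\mathbf e$ is a coordinate vector not used before. If the copy returns the sign $\epsilon$, add $\epsilon2^{-j}$ to $x_n$ and subtract it from $x_{n'}$.
\item Return $\mathcal S_s=\{n:x_n=1\}$.
\end{enumerate}

It remains to choose the features. Fix $\beta\ge\delta\max a_{k,n}$, where $\delta$ is the smoothness constant of Assumption~\ref{as}. For $\mu\le1/(4\beta)$, group the iterations into blocks of length $\tau=\lfloor1/(4\mu\beta)\rfloor$. Introduce the matrices and norms
\begin{equation}
\cW_\ell=\{\Sigma+I/\ell:\ \Sigma\succeq0,\ \tr\Sigma=1\},\qquad |x|_W=(x^\T W^{-1}x)^{1/2}.
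\end{equation}
The matrix $\Sigma$ divides a unit error budget among directions. Fix $W_a\in\cW_{\tau L}$ for the agents and $W_d\in\cW_{\tau Lb}$ for the data. Given an array of vectors $g=(g_{k,n})$, put
\begin{equation}\label{eq:v}
g_k=\frac1{N_k}\sum_ng_{k,n},\quad v_k=\frac{g_k}{Kp_k},\quad v_{k,n}=a_{k,n}g_{k,n},\quad
G_a=\max_k|v_k|_{W_a},\quad G_d=\max_{k,n}|v_{k,n}|_{W_d}.
\end{equation}
The features are as follows, and are taken to be zero if the denominator vanishes:
\begin{equation}\label{eq:feat}
f_k=\frac{W_a^{-1/2}v_k}{G_a},\qquad f_{k,n}=\frac{b}{E_kB_k}\,\frac{W_d^{-1/2}v_{k,n}}{G_d}.
\end{equation}
Like the optimal rule of \cite{rvs}, we first use $g_{k,n}=\nabla Q_{k,n}(w^o)$. Section~\ref{sec:prac} removes the need to know $w^o$.

\begin{algorithm}
\caption{(Balanced ISFedAvg)}\label{alg}
\begin{algorithmic}
\STATE \textbf{initialize} $w_0$
\FOR{each block of $\tau$ iterations, with fresh randomness}
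\STATE Draw the $\tau$ sets $\cL_i$ by balanced rounding, with probabilities $Lp_k$ and features $f_k$.
\STATE List the triples $(i,k,e)$ with $k\in\cL_i$ and $e\le E_k$ in lexicographic order.
\STATE Draw the sets $\cB_{k,i,e}$ by a second balanced rounding over this list, with probabilities $B_kp_n^{(k)}$ and features $f_{k,n}$.
\STATE Run \eqref{eq:rec} with these sets.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Modeling Conditions}
\begin{assumption}\label{as}
Each $Q_{k,n}$ is convex with a $\delta$-Lipschitz gradient, and $P$ is $\nu$-strongly convex.
\end{assumption}
This is weaker than the conditions of \cite{rvs}, where every $P_k$ is strongly convex and the local minimizers lie within $\xi$ of $w^o$. We write $\kappa=\delta/\nu$ and $\Delta(w)=P(w)-P(w^o)$. Since $\avg(1/a)=1$, we have $\beta\ge\delta\ge\nu$.

\subsection{Error Recursion}
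The first lemma says that the part of the sampling error that is linear in the features does not grow with the number of slots. The rest behaves as it would under independent draws.

\begin{lemma}[\textbf{Moments of balanced rounding}]\label{lem:round}
Each $\mathcal S_s$ has exactly $\sum_n\pi_{s,n}$ elements, and $\mathbb P(n\in\mathcal S_s)=\pi_{s,n}$. For any fixed interval $\mathcal I$ of slots, matrix $A$ and vectors $r_{s,n}$,
\begin{equation}
\E\Big\|\sum_{s\in\mathcal I}\sum_n(\I_{n\in\mathcal S_s}-\pi_{s,n})(Af_{s,n}+r_{s,n})\Big\|^2
\le150\Big(\|A\|_F^2+\sum_{s\in\mathcal I}\sum_n\pi_{s,n}\|r_{s,n}\|^2\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

Number the iterations of a block $1,\dots,\tau$. For any array $g$, define the accumulated noise and the local displacement by
\begin{align}
Z_t&=\frac1L\sum_{i\le t}\Big[\sum_k(\I_{k\in\cL_i}-Lp_k)v_k+\sum_{k\in\cL_i}\sum_{e,n}\big(\I_{n\in\cB_{k,i,e}}-B_kp_n^{(k)}\big)\frac{v_{k,n}}{E_kB_k}\Big],\label{eq:Z}\\
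Y_{i,k,e}&=\frac1{E_kB_k}\sum_{e'<e}\ \sum_{n\in\cB_{k,i,e'}}v_{k,n}.
\end{align}
For a fixed sampler, both are linear in $g$. We measure them by
\begin{equation}
V[g]=\max_{t\le\tau}\E\|Z_t\|^2+\max_{i\le\tau}\E\sum_{k\in\cL_i}\sum_{e\le E_k}\frac{\|Y_{i,k,e}\|^2}{LE_k}.
\end{equation}
Let $\sigma_a^2=\sum_kp_k\|v_k\|^2$ and $\sigma_d^2=\sum_{k,n}p_kp_n^{(k)}\|v_{k,n}\|^2$.

\begin{lemma}[\textbf{Second order moments of the accumulated noise}]\label{lem:noise}
Suppose the features of Algorithm~\ref{alg} are built from an array $g$. Then
\begin{equation}\label{eq:V}
V[g]\le300\Big(\frac{G_a^2}{L^2}+\frac{G_d^2}{L^2b^2}+\chi\Big(\sigma_a^2+\frac{\sigma_d^2}b\Big)\Big).
\end{equation}
Under the same sampler, every array $g'$ satisfies $V[g']\le600\,\tau\,(\max a_{k,n})\avg\|g'\|^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

\begin{lemma}[\textbf{Mean-square error over one block}]\label{lem:block}
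Let a block start from a fixed point $w$, with draws that satisfy \eqref{eq:incl} and are otherwise arbitrarily dependent. Let $g$ be the array of gradients at $w^o$. Under Assumption~\ref{as}, for $t\le\tau$,
\begin{equation}\label{eq:block}
\E\|\wt_t\|^2\le\|w-w^o\|^2-2\mu t\,\Delta(w)+3\mu^2V[g].
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

\subsection{Main Theorem}
By strong convexity, the right side of \eqref{eq:block} is at most $(1-\mu\nu t)\|w-w^o\|^2+3\mu^2V[g]$. We iterate over the complete blocks and one final partial block. Since $1/(8\beta)\le\mu\tau\le1/(4\beta)$, the noise terms add up to at most
\[
3\mu^2V[g]\,\frac{1+\mu\nu\tau}{\mu\nu\tau}\le30\,\frac\beta\nu\,\mu^2V[g].
\]
Together with Lemma~\ref{lem:noise}, this proves the following statement.

\begin{theorem}[\textbf{Mean-square-error convergence under balanced sampling}]\label{th:main}
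Let Assumption~\ref{as} hold and $\mu\le1/(4\beta)$. For any inclusion probabilities and any $W_a\in\cW_{\tau L}$, $W_d\in\cW_{\tau Lb}$, Algorithm~\ref{alg} satisfies \eqref{eq:incl} and, for all $i$,
\begin{equation}\label{eq:main}
\E\|\wt_i\|^2\le e^{-\mu\nu i}\|\wt_0\|^2+C\,\frac\beta\nu\,\mu^2\Big(\frac{G_a^2}{L^2}+\frac{G_d^2}{L^2b^2}+\chi\Big(\sigma_a^2+\frac{\sigma_d^2}b\Big)\Big).
\end{equation}
\end{theorem}
The choice $\Sigma=I/M$ gives $G_a^2\le M\max\|v_k\|^2$ and $G_d^2\le M\max\|v_{k,n}\|^2$ for every $\mu$. The limiting error is therefore $O(\mu^2)$.

\section{Importance Sampling}
\subsection{Optimal Inclusion Probabilities}
We now minimize \eqref{eq:main} over the probabilities and the matrices. It is convenient to work with the \emph{score} $s_{k,n}=1/a_{k,n}$. With $s_k=\frac1{N_k}\sum_ns_{k,n}$, the probabilities are
\begin{equation}\label{eq:p}
p_k=\frac{s_k}K,\qquad p_n^{(k)}=\frac{s_{k,n}}{N_ks_k}.
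\end{equation}
Inclusion probabilities cannot exceed one. We therefore call $s\ge0$ \emph{admissible} if $\avg s=1$, $s_k\le K/L$ and $s_{k,n}\le N_ks_k/B_k$. Admissible scores form a convex set that contains the constant score $1$. For a nonnegative vector $x\in\R^N$, and then for a nonnegative array $x$, define
\[
\langle x\rangle_B=\max\Big\{\frac1N\sum_nx_n,\ \frac BN\max_nx_n\Big\},\qquad
\langle x\rangle=\Big\langle\big(\langle x_{k,\cdot}\rangle_{B_k}\big)_{k\le K}\Big\rangle_L .
\]
This functional is monotone, homogeneous and subadditive. It equals $\avg x$ unless one agent carries more than a fraction $1/L$ of the total, or one data point more than a fraction $1/B_k$ of its agent's total.

\begin{lemma}[\textbf{Optimal score for a given array}]\label{lem:score}
The least $t\ge0$ such that $x\le ts$ for some admissible $s$ is $\langle x\rangle$.
\end{lemma}
\begin{proof}
Admissible scores have $\langle s\rangle=1$, so $t\ge\langle x\rangle$. For a nonzero vector $x$, the vector $x/\langle x\rangle_B$ has mean at most one and entries at most $N/B$. Raise its entries, within this cap, until the mean is one; for $x=0$, take all ones. Do this within each agent, then across agents for the vector $(\langle x_{k,\cdot}\rangle_{B_k})_k$, and multiply the results.
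\end{proof}

Regard $g_k$ as an array that is constant in $n$. By Lemma~\ref{lem:score}, the infima of $G_a$ and $G_d$ over all probabilities and matrices are
\begin{equation}\label{eq:Gamma}
\Gamma_a=\min_{W\in\cW_{\tau L}}\big\langle|g_k|_W\big\rangle,\qquad
\Gamma_d=\min_{W\in\cW_{\tau Lb}}\big\langle|g_{k,n}|_W\big\rangle .
\end{equation}
These programs are convex, because $|g|_W=\sup_{x\ne0}|g^\T x|(x^\T Wx)^{-1/2}$ is convex in $W$. Put $\zeta_a=\langle\|g_k\|\rangle$ and $\zeta_d=\langle\|g_{k,n}\|\rangle$.

From now on $\beta=5\delta$, and $W_a,W_d$ solve \eqref{eq:Gamma}. Our rule is the mean of five scores: the constant score, as in \cite{needell}, and the scores of Lemma~\ref{lem:score} for the four arrays defining $\Gamma_a,\Gamma_d,\zeta_a,\zeta_d$. When no cap is active and no array vanishes, it reads
\begin{equation}\label{eq:rule}
s_{k,n}=\frac15\Big(1+\frac{|g_k|_{W_a}}{\Gamma_a}+\frac{|g_{k,n}|_{W_d}}{\Gamma_d}+\frac{\|g_k\|}{\zeta_a}+\frac{\|g_{k,n}\|}{\zeta_d}\Big).
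\end{equation}
In all cases $a_{k,n}\le5$, $G_a\le5\Gamma_a$, $G_d\le5\Gamma_d$, $\|v_k\|\le5\zeta_a$ and $\|v_{k,n}\|\le5\zeta_d$. Substituting into Theorem~\ref{th:main} gives the next result.

\begin{theorem}[\textbf{Error under the optimized probabilities}]\label{th:is}
Let Assumption~\ref{as} hold and $\mu\le1/(20\delta)$. With the rule above,
\begin{equation}\label{eq:D}
\E\|\wt_i\|^2\le e^{-\mu\nu i}\|\wt_0\|^2+C\kappa\mu^2D,\qquad
D=\frac{\Gamma_a^2}{L^2}+\frac{\Gamma_d^2}{L^2b^2}+\chi\Big(\zeta_a^2+\frac{\zeta_d^2}b\Big).
\end{equation}
\end{theorem}
The step-size condition involves neither $K$ nor $N_k$. To interpret $\Gamma_a$, suppose that the caps are inactive and let $R_g=\frac1K\sum_kg_kg_k^\T$. Then
\begin{equation}\label{eq:cases}
\Gamma_a\le\min\Big\{\sqrt{\tau L}\,\zeta_a,\ \ \sqrt M\,\zeta_a,\ \ \tr R_g^{1/2},\ \ \frac1K\Big(\sum_k\|g_k\|^{2/3}\Big)^{3/2}\Big\}.
\end{equation}
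The first bound holds for every $\Sigma$. The others follow by taking $\Sigma$ proportional to $I$, to $R_g^{1/2}$, and to $\sum_{g_k\ne0}\|g_k\|^{-4/3}g_kg_k^\T$. The first bound recovers the term $\mu\zeta_a^2/(\nu L)$ of independent norm-based sampling. The last two do not depend on the dimension.

\subsection{Performance Limits}
A lower bound for importance sampling needs a description of the noise that does not change under reweighting. The covariance does change, but the mean absolute value in each direction does not:
\[
\sum_{k,n}p_kp_n^{(k)}|v_{k,n}^\T x|=\avg|g_{k,n}^\T x| .
\]
We call this function of $x$ the \emph{noise profile}. Every noise profile has the form of $\phi$ below. Fix $z_1,\dots,z_m\in\R^M$, not all zero, and set
\begin{equation}
\phi(x)=\frac1m\sum_j|z_j^\T x|,\qquad \zeta=\frac1m\sum_j\|z_j\|,\qquad
\Gamma=\min_{W\in\cW_{\tau L}}\frac1m\sum_j|z_j|_W .
\end{equation}
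Call a problem \emph{diffuse} if replacing $\langle\cdot\rangle$ by $\avg$ leaves $D$ unchanged. This holds, for instance, if $L=B_k=1$, or if each agent is repeated $L$ times and each data point $B_k$ times. Let $\mathcal C(\phi)$ consist of the diffuse problems on $\R^{M+1}$, of any population size and with all $E_k\ge2$, that satisfy Assumption~\ref{as} and whose noise profile at $(x,x')\in\R^M\times\R$ is at most $\phi(x)$.

A \emph{policy} runs \eqref{eq:rec} and may choose the sets and the probabilities anew at every iteration, with full knowledge of the problem and of the past. We require only that
\begin{equation}\label{eq:policy}
\frac{\mu}{Kp_k}\le\frac1{4\delta}\quad(k\in\cL_i),\qquad
\E\Big[\frac1L\sum_{k\in\cL_i}\frac1{Kp_k}\Big]=1 .
\end{equation}
The first condition limits the local step-size. The second holds whenever $Lp_k$ is the inclusion probability, conditionally on any information that determines $p_k$. It also holds for any selection with uniform weights. Algorithm~\ref{alg} with our rule is a policy.

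Say that a family of vectors is \emph{$(\alpha,R)$-separated} if each has norm at least $\alpha$ and, for every integer $1\le r<R$, every convex combination of at most $rL$ of them has norm at least $\alpha/\sqrt r$. Such gradients cannot cancel in fewer than $R$ iterations.

\begin{lemma}[\textbf{Error caused by separated gradients}]\label{lem:dyn}
Let $\kappa\ge4$, and let $g_1,\dots,g_K\in\R^M$ have zero mean and be $(\alpha,R)$-separated, with $\alpha>0$ and an integer $1\le R\le1/(4\mu\delta)$. There is a problem on $\R^{M+1}$ satisfying Assumption~\ref{as}, with $N_k=B_k$ and $\nabla Q_{k,n}(w^o)=(g_k,0)$, and an initial point, such that for any $E_k\ge2$ every policy has
\[
\limsup_{i\to\infty}\E\|\wt_i\|^2\ge c\,\kappa\mu^2\alpha^2R .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:dyn}.\end{proof}

\begin{lemma}[\textbf{Separated gradients under a given noise profile}]\label{lem:geo}
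There is a finite zero-mean family with $\frac1K\sum_k|g_k^\T x|\le\phi(x)$ for all $x$ that is $(\alpha,R)$-separated, where $1\le R\le\tau$ and
\[
\alpha^2R\ge c\Big(\zeta^2+\frac{\Gamma^2}{L^2\ln^6(2m)}\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:geo}.\end{proof}

\begin{theorem}[\textbf{Near-optimality for every noise profile}]\label{th:low}
Let $\kappa\ge4$ and $\mu\le1/(20\delta)$. Then, with the supremum also taken over initial points,
\begin{equation}\label{eq:minimax}
c\,\kappa\mu^2\Big(\zeta^2+\frac{\Gamma^2}{L^2\ln^6(2m)}\Big)
\le\sup_{\mathcal C(\phi)}\ \inf_{\rm policies}\ \limsup_{i\to\infty}\E\|\wt_i\|^2
\le C\kappa\mu^2\Big(\zeta^2+\frac{\Gamma^2}{L^2}\Big).
\end{equation}
If the constraint on the noise profile is replaced by $\avg\|g_{k,n}\|\le\zeta$, the middle quantity is within absolute constant factors of $\kappa\mu^2\zeta^2\big(1+\min\{M,\tau L\}/L^2\big)$.
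\end{theorem}
\begin{proof}
Repeat each vector of Lemma~\ref{lem:geo} $L$ times. This preserves separation and makes the problem of Lemma~\ref{lem:dyn} diffuse, which proves the lower bound.

For the upper bound, append a zero coordinate to the $z_j$. Evaluate the profile constraint at $W^{-1/2}X$, with $X$ standard Gaussian, and take expectations. This gives $\avg|g_{k,n}|_W\le\frac1m\sum_j|z_j|_W$ for all $W\succ0$. By Jensen's inequality, $\Gamma_a\le\Gamma$ and $\zeta_a\le\zeta_d\le\zeta$. Since $\Sigma+I/(\tau Lb)\succeq(\Sigma+I/(\tau L))/b$, we also have $\Gamma_d\le\sqrt b\,\Gamma$. Theorem~\ref{th:is} now applies.

In the last claim, the upper bound follows by taking $\Sigma$ proportional to $I$. For the lower bound, gradients $\pm\zeta\mathbf e_1$ are $(\zeta,1)$-separated, which suffices if $M<2L$. Otherwise, let $R=\min\{\lfloor M/(2L)\rfloor,\tau\}$ and $d=2RL$, and take the vectors $\zeta(\mathbf e_j-\mathbf 1/d)$ in $\R^d$. A convex combination of at most $rL\le d/2$ of them has squared norm at least $\zeta^2(1/(rL)-1/d)\ge\zeta^2/(2rL)$. They are thus $(\zeta/\sqrt{2L},R)$-separated. Repeat them $L$ times, apply Lemma~\ref{lem:dyn}, and keep the worse of the two problems.
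\end{proof}

Theorem~\ref{th:low} concerns the worst division of the noise between agents and data. It does not show that the data terms of $D$ are separately necessary, and it does not cover $E_k=1$.

\subsection{Practical Issues}\label{sec:prac}
The rule depends on the gradients at $w^o$. We replace them by the gradients at a reference point $\bar w$, initially $w_0$, and compute $W_a$, $W_d$, the probabilities and the features from these. After each block, with probability $\mu\nu\tau$, we reset $\bar w$ to the starting point of that block. This random refresh is borrowed from \cite{kovalev}, but here the stored gradients affect only the sampling. Let
\[
\theta=\max\{1,L^2/K\}\cdot\max_k\max\{1,B_k^2/N_k\},
\]
which equals one when $K\ge L^2$ and $N_k\ge B_k^2$.

\begin{theorem}[\textbf{Convergence without knowledge of the minimizer}]\label{th:ad}
Under Assumption~\ref{as} and for $\mu\le c/(\theta\delta)$, this scheme satisfies
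\[
\E\|\wt_i\|^2\le\frac4\nu e^{-\mu\nu i/2}\Delta(w_0)+C\kappa\mu^2D,
\]
where $D$ is evaluated at the true minimizer. The expected number of reference points in $i$ iterations is at most $1+\mu\nu i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ad}.\end{proof}

For a horizon $T$ large enough that $\mu=4\ln T/(\nu T)$ is allowed, the error is $O\big(\Delta(w_0)/(\nu T^2)+\kappa D\ln^2T/(\nu T)^2\big)$. On average at most $1+4\ln T$ reference points are used. Each costs one pass over all data and a solution of \eqref{eq:Gamma}, for which a constant-factor approximation suffices. The draws of a block can be made before its updates, so the selected agents still train in parallel.

\section{Comparison on a Quadratic Problem}\label{sec:ex}
The following example shows that the new probabilities achieve something that ordering alone cannot. Let $L=E_k=B_k=N_k=1$ and $P_k(w)=\frac12\|w\|^2+g_k^\T w$. For an integer $r\ge1$, put $d=r^2$, $s=r^3$ and $K=d+2s$. The first $d$ agents have $g_j=\mathbf e_j$. The other $2s$ agents have
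\[
g_k=\pm\sqrt{1-d/(4s^2)}\ \mathbf e_0-\frac1{2s}\sum_{j=1}^d\mathbf e_j,
\]
with each sign used $s$ times. Then $w^o=0$ and every $g_k$ has norm one, so the optimal rule of \cite{rvs} is uniform. Take $\mu\le\min\{1/20,1/s\}$. Independent uniform draws give the limiting error $\mu/(2-\mu)$.

Now keep uniform weights and allow any order in which the second group has long-run expected frequency at least $1/2$. This covers every permutation scheme and every sampler with uniform inclusion probabilities. Let $y_t$ collect coordinates $1,\dots,d$ of $w_t$, and let $n_t\le s$ count the selections from the second group in iterations $t+1,\dots,t+s$. In each of these coordinates, the selected $g_k$ sum to an integer minus $n_t/(2s)$, which has modulus at least $n_t/(2s)$. Hence
\[
\mu\sqrt d\,\frac{n_t}{2s}\le\|y_t\|+\|y_{t+s}\|+\mu\sum_{t\le t'<t+s}\|y_{t'}\| .
\]
Taking expectations and averaging over $t$ gives $\mu\sqrt d/4\le3\limsup_t\E\|y_t\|$. Therefore
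\[
\limsup_{i\to\infty}\E\|\wt_i\|^2\ge\mu^2d/144\ge c\,\mu^2K^{2/3}.
\]

In contrast, take $\Sigma=\frac12\mathbf e_0\mathbf e_0^\T+\frac1{2d}\sum_{j=1}^d\mathbf e_j\mathbf e_j^\T$. Then $|g_k|_W\le\sqrt2\,r$ in the first group and $|g_k|_W\le2$ in the second, so $\Gamma_a=\Gamma_d\le3$. Theorem~\ref{th:is} gives a limiting error of at most $C\mu^2$, independently of $K$. The gain comes from visiting the agents with rare gradient directions more often and with smaller weights.

\section{Conclusion}
Correlating the draws of agents and data lowers the error of ISFedAvg from $O(\mu)$ to $O(\mu^2)$ for any inclusion probabilities. The appropriate probabilities then depend on the directions of the gradients through the program \eqref{eq:Gamma}. With two or more local epochs, the resulting worst-case error is optimal up to logarithmic factors for every noise profile. The exact logarithmic factor in \eqref{eq:minimax} and the single-epoch lower bound remain open. We have not evaluated the method numerically.

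\appendices
\section{Result on Signed Sums}\label{app:sign}
The following rule is a version of the coupling of three Gaussian walks in \cite{adenali}. We include a proof for completeness.

\begin{lemma}[\textbf{Online signing}]\label{lem:sign}
There is an online rule that assigns to any fixed sequence of vectors $z_j$ of norm at most one signs $\epsilon_j$ with $\E\epsilon_j=0$, such that $\E\|A\sum_{j\in\mathcal I}\epsilon_jz_j\|^2\le36\|A\|_F^2$ for every interval $\mathcal I$ and matrix $A$.
\end{lemma}
\begin{proof}
Start with three standard Gaussian vectors $X_1,X_2,X_3$ and an independent uniform sign $\epsilon_0$. Let $\varphi$ be the standard Gaussian density. On input $z$, put
\[
q_r^\pm=\tfrac13\min\{1,\varphi(X_r\pm z)/\varphi(X_r)\}.
\]
Then $q_r^++q_r^-\ge1/3$. This is clear if either minimum equals one, and otherwise the sum is $\frac23e^{-\|z\|^2/2}\cosh(X_r^\T z)>1/3$.

Permit walk $r$ only the move $+1$ with probability $1-3q_r^-$, only the move $-1$ with probability $1-3q_r^+$, and both moves otherwise. Give each permitted move a budget of $1/3$. Suppose $l$ walks are permitted both moves. List them first, and let $s_r$ be the permitted move of each other walk. Assign probabilities to joint moves $(\eta_1,\eta_2,\eta_3)$ as follows:
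\[
l=1:\ (-s_2,s_2,s_3)\text{ gets }\tfrac16;\qquad
l=2:\ (1,-1,s_3)\text{ gets }\tfrac13;\qquad
l=3:\ \pm(1,-1,1)\text{ get }\tfrac14\text{ each}.
\]
No budget is exceeded. Assign the unused budget of each permitted move to the outcome in which only that move is made and the other two $\eta_r$ are zero. For each $l\in\{0,1,2,3\}$, the total probability is $l/6+(3+l)/3-l/2=1$, and $\sum_r\eta_r=\pm1$ in every outcome. Update $X_r\leftarrow X_r+\eta_rz$ and return $\epsilon_0\sum_r\eta_r$, which has mean zero.

Given the past, $\eta_r=\pm1$ with probability $q_r^\pm$. This is a Metropolis step, which is reversible for $\varphi$, so each $X_r$ remains standard Gaussian. Up to the factor $\epsilon_0$, the signed sum over an interval is the sum of the increments of the three walks. It is thus a sum of six standard Gaussian vectors, and Minkowski's inequality gives the bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
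\begin{proof}
Step 1 rounds each $\pi_{s,n}$ to an adjacent multiple of $2^{-J}$, preserving its mean and the sum over $n$. On entering level $j$, all $x_n$ are multiples of $2^{-j}$ in $[0,1]$ with an integer sum. Hence the number of odd $2^jx_n$ is even. The update preserves the sum and leaves multiples of $2^{-(j-1)}$ in $[0,1]$. The final vector is therefore binary with the required sum.

Condition on step 1 and on the levels above $j$, for all slots. The inputs to copy $j$ are then fixed, and its signs have mean zero. It follows that $\E x_n=\pi_{s,n}$ at every level, and that the contributions of step 1 and of the different levels are orthogonal in mean square.

Put $\rho=\sum_{s\in\mathcal I}\sum_n\pi_{s,n}\|r_{s,n}\|^2$. The contribution of level $j$ is $2^{-j}A'$ times a signed sum over an interval of its inputs. Here $A'$ consists of $\sqrt8A$ and one column $\sqrt2(r_{s,n}-r_{s,n'})$ for each pair formed in $\mathcal I$, with zero columns elsewhere. A paired item has $x_n\ge2^{-j}$, which has probability at most $2^j\pi_{s,n}$ by Markov's inequality. Thus $\E\|A'\|_F^2\le8\|A\|_F^2+4\cdot2^j\rho$. By Lemma~\ref{lem:sign}, the levels contribute at most
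\[
36\sum_{j\ge1}4^{-j}\big(8\|A\|_F^2+4\cdot2^j\rho\big)=96\|A\|_F^2+144\rho .
\]
The errors of step 1 are centered, independent across slots, and at most $2^{-J}$ per item. They contribute at most
\[
4^{-J}\sum_{s\in\mathcal I}2n_0\Big(n_0\|A\|_F^2+\sum_n\|r_{s,n}\|^2\Big)\le2\|A\|_F^2+2\rho.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
\begin{proof}
Given the agents of the block, the data part of \eqref{eq:Z} has mean zero. It is therefore orthogonal to the agent part. For $W=\Sigma+I/\ell\in\cW_\ell$ and any vector $v$,
\begin{equation}\label{eq:split}
v=\Sigma W^{-1}v+W^{-1}v/\ell,\qquad\|\Sigma W^{-1/2}\|_F^2\le\tr\Sigma=1,\qquad\|W^{-1}v/\ell\|^2\le|v|_W^2/\ell .
\end{equation}
For the agents, \eqref{eq:split} gives $v_k=Af_k+r_k$ with $\|A\|_F\le G_a$ and $\|r_k\|^2\le G_a^2/(\tau L)$. The inclusion probabilities of a block sum to $\tau L$. By Lemma~\ref{lem:round}, the agent part of $Z_t$ has second moment at most $300G_a^2/L^2$.

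For the data, \eqref{eq:split} gives $v_{k,n}/(E_kB_k)=Af_{k,n}+r_{k,n}$ with $\|A\|_F\le G_d/b$ and $\|r_{k,n}\|^2\le G_d^2/(\tau Lb\,E_k^2B_k^2)$. A block has $\tau L$ agent visits, and the inclusion probabilities of a visit sum to $E_kB_k\ge b$. Applied conditionally on the agents, Lemma~\ref{lem:round} gives the bound $300G_d^2/(Lb)^2$.

If $\chi=0$, all $Y_{i,k,e}$ vanish. Otherwise, given the agents, $Y_{i,k,e}$ is $\frac{e-1}{E_k}v_k$ plus a centered sampling error over an interval of slots. By Lemma~\ref{lem:round} with $A=0$, its conditional second moment is at most $\|v_k\|^2+\frac{150}b\sum_np_n^{(k)}\|v_{k,n}\|^2$. Averaging over $k$ with weights $p_k$ proves \eqref{eq:V}.

For another array $g'$, use $A=0$ throughout. This gives $V[g']\le150(\tau/L+1)(\sigma_a^2+\sigma_d^2/b)$, with $\sigma_a,\sigma_d$ computed from $g'$. Finally, $\sigma_a^2\le\sigma_d^2=\avg(a\|g'\|^2)$.
\end{proof}

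\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
\begin{proof}
Index the local steps of the first $t$ iterations by $j=(i,k,e)$, and set
\[
\gamma_j=\frac\mu{LE_k},\qquad F_j=\frac1{B_k}\sum_{n\in\cB_{k,i,e}}a_{k,n}Q_{k,n},\qquad x_j=w_{k,e-1},\qquad d_j=\nabla F_j(x_j)-\nabla F_j(w^o).
\]
Each $F_j$ is convex with a $\beta$-Lipschitz gradient. With $h=\mu t\le1/(4\beta)$, we have $\sum_j\gamma_j=h$ and $\E\sum_j\gamma_jF_j=hP$. Since $\nabla P(w^o)=0$, we also have $\sum_j\gamma_j\nabla F_j(w^o)=\mu Z_t$, which has mean zero.

Let $\mathcal D_j(x,x')=F_j(x)-F_j(x')-\nabla F_j(x')^\T(x-x')$. The three-point identity and the standard bounds for smooth convex functions give
\begin{align*}
d_j^\T(w-w^o)&=\mathcal D_j(w,w^o)+\mathcal D_j(w^o,x_j)-\mathcal D_j(w,x_j)\\
&\ge\mathcal D_j(w,w^o)+\frac{\|d_j\|^2}{2\beta}-\frac\beta2\|x_j-w\|^2 .
\end{align*}
Let $S=\E\sum_j\gamma_j\|d_j\|^2$. Expanding $w_t=w-\mu Z_t-\sum_j\gamma_jd_j$ yields
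\begin{equation}\label{eq:exp}
\E\|\wt_t\|^2\le\|w-w^o\|^2-2h\Delta(w)-\frac S\beta+\beta\,\E\sum_j\gamma_j\|x_j-w\|^2+2\mu^2V[g]+2hS .
\end{equation}
For $j=(i,k,e)$, write $w-x_j=\mu(Z_{i-1}+Y_j)+r_j$, where $Z_0=0$ and
\[
r_j=\sum_{j'\text{ in iterations before }i}\gamma_{j'}d_{j'}+\frac\mu{E_k}\sum_{e'<e}d_{(i,k,e')} .
\]
The coefficients in $r_j$ sum to at most $h$. So $\|r_j\|^2$ is at most $h$ times the same expression with each $d$ replaced by $\|d\|^2$. After multiplying by $\gamma_j$, summing and taking expectations, the two sums contribute at most $h(h-\mu)S$ and $h\mu S$. Hence
\[
\E\sum_j\gamma_j\|x_j-w\|^2\le2h^2S+4h\mu^2V[g].
\]
In \eqref{eq:exp}, the coefficient of $S$ becomes $-1/\beta+2\beta h^2+2h<0$, and that of $\mu^2V[g]$ becomes $2+4\beta h\le3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}
\begin{proof}
\emph{Construction.} Write $w=(y,u)\in\R^M\times\R$. Let $\varepsilon=2/\sqrt\kappa\le1$, and let $\mathcal K$ be the convex cone $\{\|y\|\le\varepsilon u\}$. Give agent $k$ exactly $B_k$ copies of the loss $\Phi(w)+g_k^\T y$, where
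\[
\Phi(w)=\frac\nu2\|w\|^2+\frac\delta8(1+\varepsilon^2)\operatorname{dist}^2(w,\mathcal K).
\]
The losses are $\nu$-strongly convex, their gradients have Lipschitz constant at most $2\nu+\delta/4\le\delta$, and $w^o=0$. The data probabilities are necessarily uniform. For $u>0$, the second term of $\Phi$ equals $\frac\delta8(\|y\|-\varepsilon u)_+^2$. With $\gamma=\sqrt{\delta\nu}/2$, it follows that
\begin{equation}\label{eq:Phi}
\|\nabla_y\Phi\|\le\delta\|y\|,\qquad\partial_u\Phi\le\min\{\nu u,\ 2\nu u-\gamma\|y\|\}.
\end{equation}
Start at $(y,u)=(0,1)$. By \eqref{eq:policy} and \eqref{eq:Phi}, $u$ stays positive at every local step. The argument is pathwise until the last step.

\emph{One iteration.} For $k\in\cL_t$, let $H_k=\mu/(Kp_k)\le1/(4\delta)$ and $X_k=\frac1{E_k}\sum_{e=0}^{E_k-1}\|y_{k,e}\|$. Put
\[
h_t=\frac1L\sum_{k\in\cL_t}H_k,\qquad S_t=\frac1L\sum_{k\in\cL_t}H_kX_k .
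\]
By \eqref{eq:Phi}, $y_{k,e}$ lies within $\delta H_kX_k\le X_k/4$ of $y_{t-1}-ev$, where $v=H_kg_k/E_k$. Let $X'\le5X_k/4$ be the mean of $\|y_{t-1}-ev\|$ over $0\le e<E_k$. Pair $e$ with $E_k-1-e$. Since the mean of $|E_k-1-2e|$ is at least $(E_k-1)/2$, and $E_k\ge2$,
\[
X'\ge(E_k-1)\|v\|/4\ge\alpha H_k/8 .
\]
By Jensen's inequality, $\|y_{t-1}\|\le X'+(E_k-1)\|v\|/2\le3X'$. Averaging over the selected agents, we obtain
\begin{equation}\label{eq:one}
h_t\|y_{t-1}\|\le4S_t,\qquad\alpha h_t^2\le10S_t,\qquad\Big\|y_t-y_{t-1}+\frac1L\sum_{k\in\cL_t}H_kg_k\Big\|\le\delta S_t .
\end{equation}
Iterating the bound on $\partial_u\Phi$ over the local steps, with $2\nu H_k\le1/8$, gives
\begin{equation}\label{eq:u}
u_t\ge(1-2\nu h_t)u_{t-1}+\tfrac78\gamma S_t .
\end{equation}

\emph{One window.} Divide the iterations into consecutive windows. Close a window as soon as it has $R$ iterations or its sum of $h_t$ reaches $1/(4\delta)$. Consider a window with $r\le R$ iterations, $H=\sum h_t\le1/(2\delta)$ and $S=\sum S_t$. Let $T_t$ be the sum of the $h_{t'}$ over the iterations of the window that precede $t$. Separation and \eqref{eq:one} give, for $t,t'$ in the window,
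\[
\frac\alpha{\sqrt r}|T_t-T_{t'}|\le\|y_{t-1}\|+\|y_{t'-1}\|+\delta S .
\]
Also,
\[
\frac{H^3}3=\int_0^H\!\!\int_0^H|x-x'|\,dx\,dx'\le\sum_{t,t'}h_th_{t'}|T_t-T_{t'}|+2H\sum_th_t^2 .
\]
Combining these with \eqref{eq:one} yields $\alpha H^3/(3\sqrt r)\le(8+\frac12+20)HS$, so $S\ge\alpha H^2/(90\sqrt r)$.

Let $u$ and $u^+$ be the last coordinates at the start and end of the window. Since $2\nu H\le1/4$, inequality \eqref{eq:u} shows that $u_t\ge3u/4$ throughout the window, and that
\[
u^+\ge(1-2\nu H)u+\frac{\gamma S}2\ge(1-2\nu H)u+2\nu HU,\qquad U=\frac{\vartheta H}{\sqrt r},\quad\vartheta=\frac{\sqrt\kappa\,\alpha}{720}.
\]
By concavity of the logarithm, $2H\ln(u/U)\ge(\ln u-\ln u^+)/\nu$. Let $H_0=\mu R/2$. Using $x\ge1+\ln x$ and $H\ln(H/H_0)\ge H-H_0$, we find
\begin{align*}
\sum_{t\text{ in window}}\|w_t\|^2\ge\frac{ru^2}2
&=\frac{\vartheta^2H_0H}2\cdot\frac H{H_0}\Big(\frac uU\Big)^2\\
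&\ge\frac{\vartheta^2H_0}2\Big(2H-H_0+\frac{\ln u-\ln u^+}\nu\Big).
\end{align*}

\emph{Summation.} Sum over the windows completed by iteration $i$. Their number is at most $i/R+4\delta\sum_{t\le i}h_t$, and their values of $H$ add up to at least $\sum_{t\le i}h_t-1/(4\delta)$. By \eqref{eq:policy}, $\E h_t=\mu$, so the expected number of windows is at most $2i/R$. The logarithms telescope. With $\Xi_i=\sum_{t=0}^i\E\|w_t\|^2$, Jensen's inequality bounds the expectation of the final $\ln u^+$ by $\frac12\ln\Xi_i$. Thus
\[
\Xi_i\ge\frac{\vartheta^2\mu R}4\Big(\mu i-\frac1{2\delta}-\frac{\ln\Xi_i}{2\nu}\Big).
\]
If $\limsup_i\E\|w_i\|^2$ is infinite, there is nothing to prove. Otherwise $\Xi_i=O(i)$, and dividing by $i$ shows that this upper limit is at least $\vartheta^2\mu^2R/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
\begin{proof}
For every probability vector $q$, there is a rational probability vector $q'\le2q$. It can be realized as the frequencies of a finite family. We give two constructions and keep the one with the larger $\alpha^2R$.

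\emph{First construction.} Let $q_j=\|z_j\|/(m\zeta)$. For $z_j\ne0$, use each of the vectors $\pm\zeta z_j/(2\|z_j\|)$ with frequency $q'_j/2$. This family has zero mean and profile at most $\phi$, and it is $(\zeta/2,1)$-separated.

\emph{Choice of a subspace.} Work in the span of the $z_j$, of dimension $m'\le m$. Put $\ell=\min\{\tau L,m\}$. Let $W=\Sigma+I/\ell$ minimize $\frac1m\sum_j|z_j|_W$ over $\cW_\ell$, with value $\Gamma'$. Then $\Gamma\le\sqrt2\,\Gamma'$. This is clear if $\ell=\tau L$, and otherwise follows by using $(\Sigma+I/m')/2$ in the definition of $\Gamma$.

Let $F=\frac1m\sum_{z_j\ne0}z_jz_j^\T/|z_j|_W$. The gradient of the objective is $-\frac12W^{-1}FW^{-1}$. First-order optimality against rank-one matrices gives
\[
\lambda_{\max}(W^{-1}FW^{-1})\le\tr(\Sigma W^{-1}FW^{-1})\le\tr(W^{-1}F)=\Gamma' .
\]
Hence $F\preceq\Gamma'W^2$. By the Cauchy--Schwarz inequality, $\phi(x)^2\le\Gamma'x^\T Fx\le\Gamma'^2\|Wx\|^2$.

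The eigenvalues of $W$ lie in at most $\Lambda_1=1+\lfloor\log_2(\ell+1)\rfloor$ disjoint intervals $[\lambda,2\lambda)$ with $\lambda\ge1/\ell$. By the triangle inequality, the spectral projector $\Pi$ of one of them satisfies $\frac1m\sum_j|\Pi z_j|_W\ge\Gamma'/\Lambda_1$. Consequently,
\begin{equation}\label{eq:sub}
\zeta_\Pi:=\frac1m\sum_j\|\Pi z_j\|\ge\frac{\sqrt\lambda\,\Gamma'}{\Lambda_1},\qquad
\phi(x)\le2\lambda\Gamma'\|x\|\quad\text{on the range of }\Pi .
\end{equation}

\emph{Choice of a hyperplane.} For a vector $X$, let $A(X)=\frac1m\sum_j|X^\T\Pi z_j|$. Let $T(X)$ be the maximum, over nonempty index sets $\mathcal S$, of $|\mathcal S|^{-1/2}$ times the norm of the projection of $X$ onto $\operatorname{span}\{\Pi z_j:j\in\mathcal S\}$. For standard Gaussian $X$, we have $\E A=\sqrt{2/\pi}\,\zeta_\Pi$. A chi-square variable $Y$ with at most $k$ degrees of freedom has $\E e^{Y/4}\le2^{k/2}$. A union bound therefore gives
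\[
\mathbb P(T^2>t)\le\min\Big\{1,\sum_{k\ge1}\big(\sqrt2\,me^{-t/4}\big)^k\Big\}\le\min\{1,2\sqrt2\,me^{-t/4}\},
\]
and so $\E T^2\le4\ln(8m)$. Some $X$ thus has $T>0$ and $A/T\ge\zeta_\Pi/(3\sqrt{\ln(8m)})$. Rescale it so that $T=1$. With $\Lambda=\Lambda_1^2\ln(8m)\le C\ln^3(2m)$, inequality \eqref{eq:sub} gives
\begin{equation}\label{eq:A}
A^2\ge\lambda\Gamma'^2/(9\Lambda).
\end{equation}

\emph{Second construction.} For each $j$ with $t_j=X^\T\Pi z_j\ne0$, put $x_j=Az_j/t_j$ and $q_j=|t_j|/(mA)$. Then $q$ is a probability vector, $X^\T\Pi x_j=A$, and $\sum_jq'_j|x_j^\T x|\le2\phi(x)$. Let $\bar x=\sum_jq'_jx_j$, and use $(x_j-\bar x)/4$ with frequency $q'_j$. This family has zero mean. Since $|\bar x^\T x|\le2\phi(x)$, its profile is at most $\phi$, and \eqref{eq:sub} gives $\|\Pi\bar x\|\le4\lambda\Gamma'$.

If $z$ is a convex combination of at most $k$ of the $x_j$, then $A=X^\T\Pi z\le\sqrt k\,\|\Pi z\|$, because $T=1$. By \eqref{eq:A}, for $k\le1/(576\lambda\Lambda)$,
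\[
\|z-\bar x\|\ge\frac A{\sqrt k}-4\lambda\Gamma'\ge\frac A{2\sqrt k}.
\]
Let $R=\lfloor1/(576\lambda\Lambda L)\rfloor$. It is at most $\tau$, because $\lambda\ge1/(\tau L)$. If $R\ge1$, the family is $(\alpha,R)$-separated with $\alpha=A/(8\sqrt L)$, and \eqref{eq:A} gives $\alpha^2R\ge c\,\Gamma'^2/(\Lambda L)^2$. If $R=0$, then $\lambda>1/(576\Lambda L)$, and \eqref{eq:sub} gives $\zeta^2\ge\zeta_\Pi^2\ge c\,\Gamma'^2/(\Lambda L)^2$. In that case the first construction suffices.
\end{proof}

\section{Proof of Theorem~\ref{th:ad}}\label{app:ad}
\begin{proof}
Condition on the starting point $w$ and reference point $\bar w$ of a block. Let $g$ and $\bar g$ be the gradient arrays at $w^o$ and $\bar w$. Smoothness and convexity give
\[
\rho^2:=\avg\|g-\bar g\|^2\le2\delta\Delta(\bar w).
\]
We have $\langle x\rangle^2\le\theta\avg(x^2)$ for nonnegative arrays, and $|v|_W\le\sqrt\ell\,\|v\|$ for $W\in\cW_\ell$. Passing from $g$ to $\bar g$ therefore increases each of $\Gamma_a/L$, $\Gamma_d/(Lb)$, $\zeta_a$ and $\zeta_d$ by at most $\sqrt{\tau\theta}\,\rho$. So the value of $D$ at $\bar g$ is at most $2D+8\tau\theta\rho^2$. By linearity and both parts of Lemma~\ref{lem:noise},
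\[
V[g]\le2V[\bar g]+2V[g-\bar g]\le C_1\big(D+\tau\theta\delta\Delta(\bar w)\big)
\]
for an absolute constant $C_1\ge4$. Let $h=\mu\tau$ and $\mu\le1/(6C_1\theta\delta)$. Lemma~\ref{lem:block} gives, for $t\le\tau$,
\begin{equation}\label{eq:ad}
\E\|\wt_t\|^2\le\|w-w^o\|^2-2\mu t\Delta(w)+\frac h2\Delta(\bar w)+3C_1\mu^2D .
\end{equation}
Define $\Psi=\|w-w^o\|^2+\Delta(\bar w)/\nu$. After the refresh, the second term of $\Psi$ has expectation $(1-\nu h)\Delta(\bar w)/\nu+h\Delta(w)$. Adding \eqref{eq:ad} with $t=\tau$ and using strong convexity, the next value $\Psi^+$ satisfies
\[
\E\Psi^+\le(1-\nu h/2)\Psi+3C_1\mu^2D .
\]
Inside a block, \eqref{eq:ad} gives $\E\|\wt_t\|^2\le\Psi+3C_1\mu^2D$. Initially $\Psi\le3\Delta(w_0)/\nu$, and $1/(40\kappa)\le\nu h\le1/20$. Iterating proves the error bound. At most $i/\tau$ blocks are completed in $i$ iterations, and each triggers a refresh with probability $\mu\nu\tau$.
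\end{proof}

\end{document}
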